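# Fitness-For-Use over Exponentially Large Domains in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical agencies publish answers to many queries, each involving a few attributes and each with its own accuracy target. The best Gaussian noise for such a release solves a convex program with one constraint per possible record, so the program is exponentially large. We give a polynomial-time differentially private mechanism whose worst ratio of error to target is within a polylogarithmic factor of this optimum. It handles every workload in which each query reads a constant number of attributes, with arbitrary attribute domains, overlaps and targets. Once the dataset has polynomially many records, no private mechanism does better by more than such a factor. Our mechanism is biased, but it publishes a valid margin of error. Bias is necessary: unless NP ⊆ BPP, no polynomial-time unbiased mechanism has a polylogarithmic guarantee, even for two-way counting queries.

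## 1 Introduction

A census or survey supports many applications at once. One needs counts by age range and district, another compares income with rent, and each has its own tolerance for noise. Xiao, Ding, Wang, Zhang and Kifer [1] formalized this as the *fitness-for-use* problem: given linear queries and a variance target for each, find the unbiased Gaussian mechanism that meets all targets at the lowest privacy cost. They characterized the solution through its *privacy profile*, the list of costs borne by the possible records.

With $n$ attributes, this list has at least $2^n$ entries. Xiao et al. left scalability to such domains as an open problem, and suggested splitting the optimization into small pieces. Later work solved it for marginal tables and for other workloads with translation symmetry [6, 7]. For arbitrary queries on low-dimensional marginals there is a scalable method [8], but to our knowledge no polynomial-time method was known to be near-optimal on all of them.

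We show that the answer depends on whether the mechanism must be unbiased. An unbiased mechanism has to be prepared for the most expensive record in the domain, and finding that record is a constraint satisfaction problem. A biased mechanism can learn a suitable privacy profile from the records it holds, without ever computing the optimal privacy cost.

Our contributions are:

- **A scalable, near-optimal mechanism.** For every workload of $k$-way queries and all targets, it runs in polynomial time and is optimal up to $12^k$ times a polylogarithmic factor (Theorem 2). The factor does not involve the size of the domain, or even its logarithm.
- **A locality theorem.** Up to a factor depending only on $k$, the optimal privacy cost is achieved by a profile that is a sum of profiles on individual marginals (Theorem 3).
- **A characterization of unbiased mechanisms.** For constant $k$, their approximability matches that of maximum constraint satisfaction on the same sets of attributes (Theorem 4). In particular, they cannot match our mechanism unless NP ⊆ BPP.

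Section 2 gives background, and Section 3 states the problem and the main theorem. Section 4 reviews related work. Section 5 analyzes the structure and hardness of the problem, Section 6 presents the mechanism, and Section 7 concludes. Proofs are in the appendix.

## 2 Notation and Background

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ | Domain of records |
| $r_S\in\mathcal X_S$ | Restriction of record $r$ to the attributes in $S$ |
| $x$, $N$ | Dataset, and a public bound on its size |
| $w_j$, $S_j$, $c_j$ | Query $j\in\{1,\dots,m\}$, its scope, and its variance target |
| $k$, $T$ | Largest size of a scope $S_j$, and of a table $\mathcal X_{S_j}$ |
| $\omega$ | $\max_{j,r}\lvert w_j(r)\rvert/\sqrt{c_j}$, assumed positive |
| $\Delta^*$ | Optimal privacy cost (Definition 2) |

Each attribute has at least two values. A dataset $x$ is a multiset of records, given as a list. For $\phi:\mathcal X\to\mathbb R$ we write $\phi(x)=\sum_{r\in x}\phi(r)$. A *$k$-way query* $w_j$ depends only on the attributes in its *scope* $S_j$, where $|S_j|\le k$. It is given as an arbitrary real table indexed by $\mathcal X_{S_j}$. Elements of $\mathcal X_S$ are called *cells*.

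Two datasets are neighbors if they differ by adding or removing one record.

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if $P(\mathcal M(x)\in O)\le e^\epsilon P(\mathcal M(x')\in O)+\delta$ for all neighbors $x,x'$ and all events $O$.

After whitening its noise, a linear query mechanism of [1] assigns a vector $\mathbf b_r$ to each record and releases $\sum_{r\in x}\mathbf b_r+N(\mathbf 0,\mathbf I)$. It answers each query by an inner product with this release. Its privacy profile is $r\mapsto\|\mathbf b_r\|^2$, and its privacy cost is $\max_r\|\mathbf b_r\|$.

**Definition 2 ([1, 3]).** The *optimal privacy cost* $\Delta^*$ is the least $\Delta$ for which there are vectors satisfying
$$w_j(r)/\sqrt{c_j}=\langle\boldsymbol\ell_j,\mathbf b_r\rangle,\qquad\|\boldsymbol\ell_j\|\le1,\qquad\|\mathbf b_r\|\le\Delta\qquad\text{for all }j,r.$$

This is the $\gamma_2$ norm of the rescaled workload matrix, and $\omega\le\Delta^*\le\sqrt m\,\omega$. At privacy level $(\epsilon,\delta)$ with $\epsilon\le1$, the optimal Gaussian mechanism answers query $j$ with standard deviation $O(\sqrt{c_j\log(2/\delta)}\,\Delta^*/\epsilon)$.

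In our algorithms, real arithmetic, elementary functions, and uniform or Gaussian sampling have unit cost.

## 3 The Scalable Fitness-for-use Problem

**Problem 1.** Given the query tables, the targets and a dataset of at most $N$ records, privately answer each query $j$ with error at most $E\sqrt{c_j}$, with $E$ as small as possible. The running time must be polynomial in $n,m,T,N$.

We allow any mechanism, so we first check that $\Delta^*$ remains the right benchmark. The next statement is essentially the lower bound of [3, 4]. We add Helly's theorem so that the required dataset size does not depend on the domain.

**Theorem 1.** Let $\delta\le\epsilon\le1/10$. Suppose an $(\epsilon,\delta)$-differentially private mechanism has mean squared error at most $E^2c_j$ on every query $j$ and every dataset of at most $2m^2/\epsilon$ records. Then $E\ge\Delta^*/(27\epsilon)$.

Our main result nearly attains this bound in polynomial time.

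**Theorem 2 (Main theorem).** Let $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1)$. Put
$$\Lambda=\left\lceil C_0\ln\frac{2mTN}{\delta\beta}\right\rceil,$$
where $C_0$ is a sufficiently large absolute constant. For every workload of $k$-way queries and all positive targets, Algorithm 1 outputs answers $y_1,\dots,y_m$ and a margin $E$ with the following properties.

1. It is $(\epsilon,\delta)$-differentially private on datasets of all sizes.
2. If $|x|\le N$, it runs in time polynomial in $n,m,T,N,\Lambda$.
3. If $|x|\le N$, then with probability at least $1-\beta$,
$$|y_j-w_j(x)|\le E\sqrt{c_j}\ \text{ for all }j,\qquad\text{and}\qquad E=O\!\left(12^k\Lambda^8\,\Delta^*/\epsilon\right).$$

To obtain mean squared error, take $\beta=1/(4N^2)$ and clip $y_j$ to $\pm N\omega\sqrt{c_j}$. The failure event then contributes at most $\omega^2c_j$. So for $\delta\le\epsilon\le1/10$ and $N\ge2m^2/\epsilon$, Algorithm 1 is within a factor $O(12^k\Lambda^8)$ of *every* private mechanism, efficient or not.

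The same holds when accuracy is prioritized. If any mechanism meets the targets with parameter $\epsilon_0$ in this range, ours meets them with $\epsilon=O(12^k\Lambda^8\epsilon_0)$, provided this value is at most 1.

From now on we divide $w_j$ by $\sqrt{c_j}$, so that all targets equal 1.

## 4 Related Work

The matrix mechanism [2] optimizes total error. Per-query and worst-case error were studied in [1, 3], and Nikolov and Tang [9] showed that Gaussian noise is nearly optimal among unbiased mechanisms. The general near-optimal algorithms of [3, 10], and their recent online versions [11, 12], take time polynomial in $|\mathcal X|$.

HDMM [5] exploits product structure but does not guarantee optimality. ResidualPlanner [6] is an optimal matrix mechanism for marginal tables, and Weighted Fourier Factorizations [7] extend optimality to circular product queries.

The closest work is QuerySmasher [8]. It accepts the same workloads as we do, and splits each query among the subsets of its scope. It is proved to dominate the earlier compact-basis methods in total squared error. We use an anchored version of that splitting. Our guarantee compares with the optimum and covers per-query targets.

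Efficient data-dependent methods are known for marginals [13] and for structurally restricted workloads [14]. These aim at worst-case rates, while we compete with the optimum of each workload. We do not output synthetic data, which is cryptographically hard even for two-way marginals [15].

Several of our tools adapt known ideas.

- Charging records separately follows Feldman and Zrnic [16]. Charging only for the selected outcome goes back to private set cover [17], and was developed in [18, 19, 12].
- Algorithm 2 is a variance-sensitive form of MWEM [20]. It uses the update rule of [21] and, like PREM [22], deactivates cells whose budget is spent.
- Algorithm 3 is a private form of greedy column selection [23].
- Trading bias for noise by clipping contributions is standard [24].

The main new step is to combine the locality theorem with a procedure that divides each record's budget among overlapping marginals, although a good division is hard to compute from the workload.

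## 5 Theoretical Analysis

### 5.1 Analytical Case Study

Take a constraint satisfaction instance with $q$ constraints of arity at most $k$. Let $V\ge1$ be the largest number of constraints that one assignment satisfies. Create one attribute per variable. It holds a value of the variable and a *tag* in $\{0,1\}^p$, where $p=\lceil\log_2q\rceil$.

Let $\chi_1,\dots,\chi_q:\{0,1\}^p\to\{\pm1\}$ be distinct parity functions. Constraint $i$ gives two counting queries, $w_{i,+}$ and $w_{i,-}$. Query $w_{i,\pm}$ counts the records that satisfy constraint $i$ and for which $\chi_i$ equals $\pm1$ on the tag of the constraint's first variable. All targets are 1.

A record contributes to at most $V$ queries, so independent noise shows that
$$(\Delta^*)^2\le V.\tag{1}$$
Appendix B shows that any unbiased private mechanism has variance $\Omega(V)$ on some query, and that this variance can be detected by sampling. A near-optimal unbiased mechanism therefore reveals an approximation to $V$, which is hard to compute.

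A biased mechanism has no such difficulty here. It can privately find a bound on the number of constraints satisfied by almost all records *in the data*, and discard the few others. For this workload only a noise scale has to be learned. A general workload also requires a covariance on each marginal, and these choices interact through the records that the marginals share.

### 5.2 Locality of the Privacy Profile

Fix a default value for each attribute. For a cell $u\in\mathcal X_S$ and $S'\subseteq S$, let $u^{S'}$ be the record that agrees with $u$ on $S'$ and has default values elsewhere. Define the matrix $\mathbf F_S$ by
$$\mathbf F_S[j,u]=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,w_j(u^{S'}).$$
If $S\not\subseteq S_j$, the terms cancel in pairs. Möbius inversion therefore gives
$$w_j(r)=\sum_{S\subseteq S_j}\mathbf F_S[j,r_S].\tag{2}$$
Let $\mathcal B$ be the family of all subsets of scopes, and let $B=|\mathcal B|\le2^km\le mT$. The matrices $\mathbf F_S$ for $S\in\mathcal B$ are computable in polynomial time. Their entries are at most $2^k\omega$ in absolute value.

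**Theorem 3 (Locality).** There are vectors with $\mathbf F_S[j,u]=\langle\boldsymbol\ell_j,\mathbf v_{S,u}\rangle$ and $\|\boldsymbol\ell_j\|\le1$ such that
$$\sum_{S\in\mathcal B}\|\mathbf v_{S,r_S}\|^2\le(6^k\Delta^*)^2\qquad\text{for every }r\in\mathcal X.$$

We think of $\|\mathbf v_{S,u}\|^2$ as the *price* of cell $u$. Every record can afford all of its cells. Our mechanism never computes these prices. They appear only in its analysis.

### 5.3 The Limits of Unbiased Mechanisms

In *Max-CSP*, each scope carries a nonnegative table, and the goal is to find a record maximizing the sum of its table entries.

**Theorem 4.** Fix $k$ and any class of scope families, with attribute domains unrestricted.

(a) Suppose Max-CSP on this class has a polynomial-time $\alpha$-approximation. Then in polynomial time one can find a linear query mechanism that meets the targets with squared privacy cost at most $4\cdot72^k\alpha(\Delta^*)^2$.

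(b) Suppose a polynomial-time $(1,m^{-3})$-differentially private mechanism gives unbiased answers, each of variance at most $\kappa(\Delta^*)^2$, for all counting workloads in this class. Then the value $V$ of a constraint satisfaction instance in this class can be estimated within a factor $O(\kappa)$ in randomized polynomial time.

For example, (a) gives a constant-factor unbiased mechanism when the scopes have bounded treewidth.

For general scopes we use two known results on two-variable constraints, for instances of size $z$. For every constant $c$, it is NP-hard to distinguish $V=q$ from $V\le q/\log^cz$ [25]. For every $c>0$, distinguishing $V=q$ from $V\le q/2^{\log^{1-c}z}$ is hard for NP under quasi-polynomial reductions [26]. The workload of Section 5.1 has $mT\le\operatorname{poly}(z)$, so we obtain the following.

**Corollary 5.** For two-way counting queries, no mechanism as in Theorem 4(b) has $\kappa=\operatorname{polylog}(mT)$ unless NP ⊆ BPP. None has $\kappa=2^{\log^{1-c}(mT)}$ for a constant $c>0$ unless NP has randomized quasi-polynomial algorithms.

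At the same privacy parameters, and for polynomial $N$, Theorem 2 achieves mean squared error $\operatorname{polylog}(mT)\cdot(\Delta^*)^2$.

## 6 Algorithms

### 6.1 Privacy Accounting

We access the data through two operations. Each has a weight $\eta\le1$, and we write $L=\Lambda/\eta$.

- $\mathrm{Measure}_\eta(\phi)$ returns $\phi(x)+N(0,\eta^{-2})$. It *charges* record $r$ the amount $\eta^2\phi(r)^2$.
- $\mathrm{Select}_\eta$ is the exponential mechanism [27]. Option $a$ has score $t_a+\phi_a(x)$, where $|\phi_a(r)|\le1$. It is returned with probability proportional to $\exp(\eta\cdot\text{score})$. Record $r$ is charged $\eta^2\phi_a(r)^2$ for the *returned* option only.

The *transcript* is the list of results so far. It must determine the next operation, including all functions and offsets $t_a$. The total charge plays the role of a privacy profile that depends on the transcript.

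**Lemma 6.** Suppose a mechanism performs a bounded number of operations, and every Select has $\eta\le\epsilon/(8\Lambda)$. If on every transcript each $r\in\mathcal X$ is charged at most $\epsilon^2/(12\Lambda)$ in total, then the transcript is $(\epsilon,e^{-\Lambda})$-differentially private.

Call a run *typical* if both of the following hold.

- Every Select returns an option whose score is within $L$ of the best.
- Every combination of measurements that the algorithm forms, with a coefficient vector $\mathbf p$ fixed before those measurements, has error at most $\sqrt{2\Lambda}\,\|\mathbf p\|/\eta$. In particular, each noisy count has error at most $L$.

To *abort* means to stop the whole mechanism and output zero answers with $E=\infty$.

### 6.2 Dividing the Budget among Marginals

A *group* is a subset of $\mathcal X$ determined by the transcript. Given a group and $S\in\mathcal B$, let $h(u)$ be the number of data records in the group with $r_S=u$. Write $h(A)=\sum_{u\in A}h(u)$, and let $|h|$ be the total.

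A set $A$ of cells is *$\gamma$-cheap* for a matrix $\mathbf F$ if $\mathbf F[j,u]=\langle\boldsymbol\ell_j,\mathbf v_u\rangle$ for all $j$ and all $u\in A$, with $\|\boldsymbol\ell_j\|\le1$ and $\|\mathbf v_u\|\le\gamma$. Section 6.3 constructs the following subroutine.

**Lemma 7.** $\mathrm{Serve}(\mathbf F,\text{group},\gamma,\eta)$ charges each record in the group at most $320\Lambda^3\eta^2$, and charges other records nothing. In a typical run with $|h|\le N$, it returns a set $H$ of cells and estimates $y'_j$ such that:

(i) $\left|y'_j-\sum_{u\in H}h(u)\mathbf F[j,u]\right|\le2500\Lambda^3\gamma/\eta$ for all $j$;

(ii) $h(H)\ge h(A)-|h|/8$ for every $\gamma$-cheap set $A$.

An *item* is a pair $(r,S)$ with $S\in\mathcal B$. It is *open* until its contribution to (2) has been estimated.

A record with about $s$ open items spends a $1/s$ share of its budget on each. By Theorem 3, at least half of those items have price at most $2\gamma^2/s$ when $\gamma\ge6^k\Delta^*$. The factors of $s$ cancel in Lemma 7(i), so the share suffices for those items. As items close, the record's budget concentrates on its more expensive ones.

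**Algorithm 1: Release**

1. Set $\eta_0=\epsilon/(100\Lambda^3)$ and $\mathbf y=\mathbf 0$. All items are open.
2. For $g=0,1,\dots,\lceil\log_2\sqrt m\rceil$, put $\gamma=2^g6^k\omega$ and do the following.
   - Repeat this *round* $\Lambda$ times:
     - For each power of two $s\le B$, let class $s$ consist of the records with at least $s$ and fewer than $2s$ open items.
     - For each $s$ and $S\in\mathcal B$, form the group of records $r$ in class $s$ with $(r,S)$ open. Run $\mathrm{Serve}(\mathbf F_S,\text{group},\gamma\sqrt{2/s},\eta_0/\sqrt s)$. Add $y'_j$ to $y_j$ whenever $S\subseteq S_j$.
     - For each of these calls, close the items $(r,S)$ with $r$ in its group and $r_S$ in its set $H$.
   - Apply $\mathrm{Measure}_{\eta_0}$ to the number of records with an open item. If the result is at most $\Lambda/\eta_0$, return $\mathbf y$ and $E=7100\cdot2^k\Lambda^5\gamma/\eta_0$.
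3. Abort.

Whether $(r,S)$ is open depends only on $r$ and the transcript. The algorithm tracks this just for the records in the data, so it never enumerates the domain.

### 6.3 Serving One Marginal

Fix the arguments of Serve, and let $U$ be the set of cells, so $|U|\le T$. For functions on cells, write $\langle f,g\rangle_H=\sum_{u\in H}f(u)g(u)$. Then $\langle f,h\rangle_H=\phi(x)$, where $\phi(r)=f(r_S)$ if $r$ is in the group and $r_S\in H$, and $\phi(r)=0$ otherwise.

Put $K=104\Lambda^2$. Below, $\hat N\le2N$ is a noisy estimate of $|h|$. The claims about typical runs in Lemmas 8 and 9 assume
$$|h|\le N\qquad\text{and}\qquad\hat N/2\le|h|\le2\hat N.\tag{3}$$

Serve writes $\mathbf F$ as a product with small factors plus a residual. The product is answered with Gaussian noise. The residual is answered by the following routine, whose error is small for functions with a small sum of squares over the data.

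**Algorithm 2: Fit$(\mathcal F,H)$**, for a family $\mathcal F$ of functions $H\to[-\frac14,\frac14]$

1. Set $\nu(u)=\hat N/T$ and $z(u)=0$ for $u\in H$.
2. Repeat at most $N+1$ times:
   - Select among the option *stop*, with score $2L$, and each $f\in\mathcal F$, with score $\langle f-2f^2,h\rangle_H-\langle f,\nu\rangle_H$.
   - On *stop*, return $(\nu,H)$.
   - Otherwise, for $u\in H$, multiply $\nu(u)$ by $1+f(u)$ and add $f(u)^2$ to $z(u)$. Remove from $H$ the cells with $z(u)>K$.
3. Abort.

**Lemma 8.** Fit charges each record at most $3K\eta^2$. In a typical run it does not abort, it removes cells of total $h$-mass at most $\Lambda|h|/K$, and its output satisfies
$$\langle f,h-\nu\rangle_H\le2\langle f^2,h\rangle_H+3L\qquad\text{for all }f\in\mathcal F.$$

The next routine finds the product for a set $J$ of queries. It uses the normalized inner product $(\mathbf a,\mathbf b)_J=|J|^{-1}\sum_{j\in J}a_jb_j$, with norm $\|\cdot\|_J$. Let $\mathbf R_u$ denote column $u$ of $\mathbf R$. Put $\hat{\mathbf R}_u=\mathbf R_u/\|\mathbf R_u\|_J$, or $\mathbf 0$ if that column is zero.

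**Algorithm 3: Pursue$(J,H)$**, where $|\mathbf F[j,u]|\le\gamma$ for $u\in H$

1. Set $\mathbf R=\mathbf F[J,\cdot]$, and let $\mathbf P$ and $\mathbf Q$ be empty.
2. For each *epoch* $i=0,1,\dots$ with $2^i\le\hat N/(KL)$, put $\sigma^2=2^{-i}\gamma^2$ and do the following.
   - Repeat $K2^i$ times:
     - Select $a\in U$ with score $\sum_{u\in H}h(u)(\mathbf R_u,\hat{\mathbf R}_a)_J^2/\sigma^2$, and put $\mathbf d=\hat{\mathbf R}_a$.
     - Append the column $\sigma\mathbf d$ to $\mathbf P$ and the row $u\mapsto(\mathbf R_u,\mathbf d)_J/\sigma$ to $\mathbf Q$.
     - Replace every $\mathbf R_u$ by $\mathbf R_u-(\mathbf R_u,\mathbf d)_J\,\mathbf d$.
   - Remove from $H$ the cells with $\|\mathbf R_u\|_J^2>\sigma^2/2$.
3. Return $(\mathbf P,\mathbf Q,\mathbf R,H)$.

**Lemma 9.** Pursue charges each record at most $\Lambda\eta^2$. Its output always satisfies $\mathbf F[J,\cdot]=\mathbf P\mathbf Q+\mathbf R$ and, for $u\in H$,
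$$\frac1{|J|}\sum_{j\in J}\|\mathbf P[j,\cdot]\|^2\le\Lambda K\gamma^2,\qquad\|\mathbf Q[\cdot,u]\|^2\le\Lambda,\qquad\|\mathbf R_u\|_J^2\le\frac{KL\gamma^2}{\hat N}.$$
In a typical run it removes $h$-mass at most $12\Lambda|h|/K$ from any $\gamma$-cheap set.

These bounds are averages over queries. To get per-query bounds, Serve privately identifies half of the queries for which they hold, and repeats on the rest. Each call to Pursue or Fit replaces $H$ by the set it returns.

**Algorithm 4: Serve$(\mathbf F,\text{group},\gamma,\eta)$**

1. Let $H=\{u:\max_j|\mathbf F[j,u]|\le\gamma\}$. Measure $|h|$ to obtain $\hat N$. If $\hat N<2L$, return $H$ and $\mathbf y'=\mathbf 0$. If $\hat N>2N$, abort.
2. Put $\Gamma=12\Lambda\sqrt K\gamma$ and $J=\{1,\dots,m\}$. While $J\ne\emptyset$, perform this *phase*:
   - Run Pursue$(J,H)$. Let $J'=\{j\in J:\|\mathbf P[j,\cdot]\|^2\le4\Lambda K\gamma^2\}$, and put $f_j=\mathbf R[j,\cdot]/\Gamma$ for $j\in J'$.
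   - Run Fit on $\{f_j^2:j\in J'\}$ together with the constant function $-\frac14$.
   - *Retire* from $J$ each $j\in J'$ with $\langle f_j^2,\nu\rangle_H\le L$. A retired query keeps the $f_j$, $\mathbf P$ and $\mathbf Q$ of this phase. Abort if fewer than half of the queries in $J$ retire.
3. Run Fit on $\{\pm f_j:1\le j\le m\}$, obtaining the final $\nu$ and $H$.
4. For each phase and each row $t$ of its $\mathbf Q$, measure $\langle\mathbf Q[t,\cdot],h\rangle_H$ to obtain $a_t$.
5. Return $H$ and $y'_j=\sum_t\mathbf P[j,t]\,a_t+\Gamma\langle f_j,\nu\rangle_H$, using the phase in which $j$ retired.

## 7 Conclusions and Future Work

Per-query accuracy targets on low-order queries can be met near-optimally in polynomial time, however large the domain. Under a standard complexity assumption, this is possible only if unbiasedness is given up. A published margin of error can still be provided.

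Our result is asymptotic. We did not optimize the constants or the exponent of $\Lambda$, and as stated they are too large for deployment. Three questions remain open:

- Can an efficient biased mechanism come within a constant factor of the optimal Gaussian mechanism?
- Can $12^k$ be replaced by a polynomial in $k$?
- What can be achieved efficiently on datasets too small for Theorem 1 to apply?

## A Proofs from Section 3

All targets are normalized to 1. Theorem 2 is proved at the end of Appendix C.

**Proof of Theorem 1.** Write $\mathbf w(r)=(w_j(r))_j$. Fix a set $\mathcal R$ of at most $2m^2$ records. Let $x$ contain each $r\in\mathcal R$ with an independent uniform multiplicity in $\{0,\dots,\lceil1/\epsilon\rceil-1\}$. Put $\mathbf Z=\mathcal M(x)-\mathbf w(x)$. Since $|x|\le2m^2/\epsilon$, we have $\mathbb EZ_j^2\le E^2$.

Fix $r\in\mathcal R$. The datasets $x$ and $x+r$ are within total variation distance $\epsilon$. So $\mathbf Z+\mathbf w(r)$ is within distance $\epsilon$ of $\mathcal M(x+r)-\mathbf w(x)$. By privacy, the latter is within $1-e^{-\epsilon}+\delta\le2\epsilon$ of $\mathbf Z$.

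For a vector $\mathbf a$, let $Y=\langle\mathbf a,\mathbf Z\rangle$ and $t=|\langle\mathbf a,\mathbf w(r)\rangle|$, and suppose $t>0$. Comparing the distribution functions of $Y$ and $Y+t$ shows that $P(y-t<Y\le y)\le3\epsilon$ for every $y$. At most $1/(6\epsilon)+1$ such intervals cover $\{|Y|<t/(12\epsilon)\}$, so this event has probability at most $0.8$. Hence $\mathbb EY^2\ge t^2/(720\epsilon^2)$.

It follows that $720\epsilon^2\,\mathbb E\mathbf Z\mathbf Z^T$ lies, for every $r\in\mathcal R$, in the convex set
$$\mathcal K_r=\{\boldsymbol\Sigma:\ \boldsymbol\Sigma\succeq\mathbf w(r)\mathbf w(r)^T,\ \ \Sigma_{jj}\le720\epsilon^2E^2\text{ for all }j\}.$$
Symmetric matrices form a space of dimension $m(m+1)/2\le2m^2-1$. By Helly's theorem, one $\boldsymbol\Sigma$ lies in $\mathcal K_r$ for all $r\in\mathcal X$. Then $\mathbf w(r)=\boldsymbol\Sigma^{1/2}\mathbf b_r$ with $\|\mathbf b_r\|\le1$, and the rows of $\boldsymbol\Sigma^{1/2}$ have norm at most $27\epsilon E$. Rescaling gives $\Delta^*\le27\epsilon E$. ∎

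## B Proofs from Section 5

**Proof of Theorem 3.** Take optimal vectors in Definition 2. By projecting, we may assume that every $\mathbf b_r$ lies in the span of the $\boldsymbol\ell_j$. For every set $S$ of attributes, define
$$\mathbf v_{S,u}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbf b_{u^{S'}}.$$
Then $\langle\boldsymbol\ell_j,\mathbf v_{S,u}\rangle=\mathbf F_S[j,u]$. If $S\notin\mathcal B$, this vector is orthogonal to all $\boldsymbol\ell_j$ and lies in their span, so it is zero.

Fix $r$ and consider the multilinear polynomial
$$\mathbf g(\mathbf z)=\sum_{S\in\mathcal B}\mathbf v_{S,r_S}\prod_{a\in S}z_a,$$
which has degree at most $k$. By Möbius inversion, its value at the indicator vector of a set $Z$ is $\mathbf b_{r^Z}$. Values on $[0,1]^n$ are convex combinations of values at vertices, so $\|\mathbf g\|\le\Delta^*$ on $[0,1]^n$.

Let $\mathbf z\in\{\pm1\}^n$. The line $\tau\mapsto\frac12\mathbf 1+\frac\tau3(\mathbf z-\frac12\mathbf 1)$ lies in $[0,1]^n$ for $|\tau|\le1$, and it reaches $\mathbf z$ at $\tau=3$. By Chebyshev's extremal inequality, a real polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(3+\sqrt8)^k\le6^k$ at $3$. Applying this to the component of $\mathbf g$ along each unit vector gives $\|\mathbf g(\mathbf z)\|\le6^k\Delta^*$.

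By Parseval's identity, $\sum_S\|\mathbf v_{S,r_S}\|^2$ is the average of $\|\mathbf g(\mathbf z)\|^2$ over $\{\pm1\}^n$. ∎

**Proof of Theorem 4(a).** Call a tuple of symmetric matrices $(\mathbf X_S)_{S\in\mathcal B}$ *feasible* if $\mathbf X_S\succeq\mathbf f\mathbf f^T$ for every row $\mathbf f^T$ of $\mathbf F_S$. Its *cost* is $\max_r\sum_S\mathbf X_S[r_S,r_S]$.

Given a feasible tuple, release $(2^k\mathbf X_S)^{1/2}\mathbf x_S+N(\mathbf 0,\mathbf I)$ independently for each marginal histogram $\mathbf x_S$. Each row of $\mathbf F_S$ then has an unbiased linear estimate of variance at most $2^{-k}$. By (2), all targets are met. The squared privacy cost is $2^k$ times the cost of the tuple.

For $\tau=\omega^2,2\omega^2,4\omega^2,\dots$, run the ellipsoid method on the convex set of feasible tuples of cost at most $\tau$. Their entries are bounded by $\tau$. Infeasible tuples are separated using eigenvectors.

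For a feasible tuple, computing the cost is a Max-CSP on the given scopes, so we run the approximation algorithm. If the returned record has value above $\tau$, it gives a separating hyperplane. Otherwise the cost is at most $\alpha\tau$, and we accept the tuple.

By Theorem 3, the Gram matrices of the $\mathbf v_{S,u}$ form a feasible tuple of cost at most $36^k(\Delta^*)^2$. Suppose $\tau\ge2\cdot36^k(\Delta^*)^2$, and add $\frac\tau{4B}\mathbf I$ to each Gram matrix. The ball of radius $\tau/(4B)$ around the result lies in the convex set, so the method accepts within polynomially many steps. Thus it accepts at some $\tau\le4\cdot36^k(\Delta^*)^2$. ∎

**Proof of Theorem 4(b).** We may assume $V\ge1$, $q\ge16$ and $\kappa\le q$, since otherwise the task is trivial. Run the mechanism on the workload of Section 5.1, which has $m=2q$.

Let $D_i$ be the answer to $w_{i,+}$ minus the answer to $w_{i,-}$. By (1), its variance is at most $4\kappa V\le4q^2$ on every dataset. Let $\mathbb E_0$ denote expectation on the empty dataset, and put
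$$\tau=48q^2,\qquad G=\max_i\mathbb E_0\min(D_i^2,\tau^2).$$
Unbiasedness gives $G\le4\kappa V$. We show that $G\ge V/144$.

Take an optimal assignment, and let $A$ be the set of $V$ constraints it satisfies. Let $r_\theta$ be the record with this assignment and with all tags equal to $\theta$. Put $Y_\theta=V^{-1}\sum_{i\in A}\chi_i(\theta)D_i$.

On the dataset $\{r_\theta\}$, the statistic $Y_\theta$ has mean 1 and second moment at most $5q^2$. Applying differential privacy to $\min(|Y_\theta|,\tau)$ gives
$$1\le e\,\mathbb E_0|Y_\theta|+\frac{\tau}{(2q)^3}+\frac{5q^2}{\tau}\le e\,\mathbb E_0|Y_\theta|+\frac12.$$
So $\mathbb E_0|Y_\theta|\ge1/6$ for every $\theta$.

The parities are orthonormal, so the average of $|Y_\theta|$ over $\theta$ is at most $V^{-1}(\sum_{i\in A}D_i^2)^{1/2}$. Using $|D_i|\le\min(|D_i|,\tau)+D_i^2/\tau$, we get
$$\frac V6\le\mathbb E_0\Big(\sum_{i\in A}D_i^2\Big)^{1/2}\le\sqrt{VG}+\frac{4q^2V}{\tau}=\sqrt{VG}+\frac V{12}.$$
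Hence $G\ge V/144$.

By Hoeffding's inequality, polynomially many runs on the empty dataset estimate $G$ within $1/288$ with high probability. This estimates $V$ within a factor $O(\kappa)$. ∎

The empty dataset can be replaced by any known dataset of polynomial size, by subtracting its true answers. So the hardness also holds on large datasets.

## C Proofs from Section 6

**Proof of Lemma 6.** Fix an ordered pair of neighbors that differ in record $r$, and put $\lambda=2\Lambda/\epsilon\ge1$. Condition on the transcript so far. Let $P$ and $P'$ be the laws of the next result on the two datasets. Let $\xi=\ln(dP/dP')$, and let $\rho$ be the charge to $r$. We claim that
$$\mathbb E_P\exp(\lambda\xi-3\lambda^2\rho)\le1.\tag{4}$$

For Measure, $\xi\sim N(\rho/2,\rho)$ under $P$. So $\mathbb E_Pe^{\lambda\xi}=e^{(\lambda+\lambda^2)\rho/2}$, and (4) holds.

For Select, $P'(a)$ is proportional to $P(a)e^{-g(a)}$, where $g(a)=\pm\eta\phi_a(r)$ with a fixed sign. Thus $\xi=g+\ln\mathbb E_Pe^{-g}$ and $\rho=g^2$. Also $|\lambda g|\le1/4$. Put $\mu=\mathbb E_Pg$ and $v=\mathbb E_Pg^2$. Since $e^{-g}\le1-g+g^2$, we have $\ln\mathbb E_Pe^{-g}\le-\mu+v$.

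For $|z|\le1/4$,
$$\ln(1+z-z^2)\ge(z-z^2)-(z-z^2)^2\ge z-3z^2.$$
Taking $z=\lambda g$, the left side of (4) is at most
$$(1+\lambda\mu-\lambda^2v)\,e^{\lambda(-\mu+v)}\le e^{-(\lambda^2-\lambda)v}\le1.$$

Now iterate (4) over all operations, and let $\Xi$ be the total log-likelihood ratio. The bound on total charge gives $\mathbb Ee^{\lambda\Xi}\le\exp(3\lambda^2\epsilon^2/(12\Lambda))=e^\Lambda$. By Markov's inequality, $\Xi>\epsilon$ has probability at most $e^{\Lambda-\lambda\epsilon}=e^{-\Lambda}$. This implies the lemma. ∎

**Proof of Lemma 8.** We have $|f-2f^2|\le\frac32|f|$, and $z(u)$ never exceeds $K+\frac1{16}$. So each record is charged at most $\frac94(K+\frac1{16})\eta^2\le3K\eta^2$.

Let $H_0$ be the initial set, and define
$$\Psi=\sum_{u\in H_0}\Big(h(u)\ln\frac{h(u)}{\nu(u)}-h(u)+\nu(u)\Big)\ge0.$$
By (3), initially $\Psi\le|h|\ln(2T)+\hat N\le\Lambda|h|$.

In a typical run, any selected $f$ has score at least $L$, because *stop* has score $2L$. Since $\ln(1+f)\ge f-f^2$, the update decreases $\Psi$ by at least
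$$\langle f-f^2,h\rangle_H-\langle f,\nu\rangle_H\ge L+\langle f^2,h\rangle_H.$$
Hence there are at most $\Lambda|h|/L\le N$ updates, and Fit does not abort.

Summing the same inequality gives $\sum_uh(u)z(u)\le\Lambda|h|$. So the removed cells have mass at most $\Lambda|h|/K$. Finally, when *stop* is selected, all scores are at most $3L$, which is the stated inequality. ∎

**Proof of Lemma 9.** *Step 1: bounds that always hold.* Each step preserves $\mathbf F[J,\cdot]=\mathbf P\mathbf Q+\mathbf R$. Since $\hat N\le2N$, there are at most $\Lambda$ epochs.

At the start of an epoch, $\|\mathbf R_u\|_J^2\le\sigma^2$ for $u\in H$. Each step decreases $\|\mathbf R_u\|_J^2$ by $(\mathbf R_u,\mathbf d)_J^2$. Therefore, over the steps $t$ of one epoch,
$$\sum_t\mathbf Q[t,u]^2\le1\qquad\text{for }u\in H.\tag{5}$$
This gives the bound on $\mathbf Q$, and shows that each record contributes at most 1 to any score. A record in cell $u\in H$ is charged $\eta^2\mathbf Q[t,u]^4$ at step $t$, hence at most $\eta^2$ per epoch.

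Each epoch adds at most $K2^i\sigma^2=K\gamma^2$ to the average squared row norm of $\mathbf P$. If $i^*$ epochs are run, then $2^{i^*}>\hat N/(KL)$, and the surviving cells have $\|\mathbf R_u\|_J^2\le2^{-i^*}\gamma^2$. This gives the bound on $\mathbf R$.

*Step 2: cheap cells with large residuals supply a high score.* Let $A$ be $\gamma$-cheap. Fix an epoch $i$, and let $D$ be the set of cells of $A$ removed at its end. Assume $h(D)>0$.

At any step of this epoch, consider the operator
$$\mathbf M=\sum_{u\in D}h(u)\,(\mathbf R_u,\cdot)_J\,\mathbf R_u.$$
Residual norms never increase, so $\operatorname{tr}\mathbf M\ge h(D)\sigma^2/2$.

For $u\in A$ we have $\mathbf R_u=\boldsymbol\Pi\mathbf G\mathbf v_u$. Here $\mathbf G\mathbf v=(\langle\boldsymbol\ell_j,\mathbf v\rangle)_{j\in J}$, and $\boldsymbol\Pi$ is a product of orthogonal projections. With respect to $\|\cdot\|_J$, the map $\boldsymbol\Pi\mathbf G$ has Hilbert–Schmidt norm at most 1.

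The matrix with columns $\sqrt{h(u)}\,\mathbf v_u$ for $u\in D$ has Hilbert–Schmidt norm at most $\gamma\sqrt{h(D)}$. The product of these two maps has nuclear norm $\operatorname{tr}\mathbf M^{1/2}$. Hence
$$\operatorname{tr}\mathbf M^{1/2}\le\gamma\sqrt{h(D)}.$$

Hölder's inequality on the eigenvalues gives $(\operatorname{tr}\mathbf M)^3\le(\operatorname{tr}\mathbf M^{1/2})^2\operatorname{tr}\mathbf M^2$. Averaging over $a\in D$ with weights proportional to $h(a)\|\mathbf R_a\|_J^2$, we obtain
$$\max_{a\in D}(\hat{\mathbf R}_a,\mathbf M\hat{\mathbf R}_a)_J\ge\frac{\operatorname{tr}\mathbf M^2}{\operatorname{tr}\mathbf M}\ge\frac{(\operatorname{tr}\mathbf M)^2}{(\operatorname{tr}\mathbf M^{1/2})^2}\ge\frac{h(D)\sigma^4}{4\gamma^2}.$$
Since $D\subseteq H$ throughout the epoch, the best score is at least $2^{-i}h(D)/4$.

*Step 3: little cheap mass is removed.* By (5), the selected scores in one epoch sum to at most $|h|$. In a typical run, therefore,
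$$K2^i\big(2^{-i}h(D)/4-L\big)\le|h|.$$
Since $2^iL\le\hat N/K\le2|h|/K$, this gives $h(D)\le12|h|/K$. Summing over at most $\Lambda$ epochs completes the proof. ∎

**Proof of Lemma 7.** *Step 1: charges.* For $j\in J'$ and $u\in H$, Lemma 9 and Cauchy–Schwarz give
$$|\mathbf R[j,u]|\le\gamma+2\Lambda\sqrt K\gamma\le\Gamma/4.$$
The set $H$ only shrinks. So on every transcript, all functions passed to Fit are bounded by $1/4$ on $H$.

The abort rule limits the number of phases to $\log_2m+1\le\Lambda-1$. In units of $\eta^2$, the initial count charges 1. Each Pursue charges at most $\Lambda$, and so do the measurements belonging to its phase. Each of the at most $\Lambda$ calls to Fit charges at most $3K$. The total is at most $1+2\Lambda^2+3K\Lambda\le320\Lambda^3$.

*Step 2: small groups.* From now on the run is typical. The initial $H$ contains every $\gamma$-cheap set. If $\hat N<2L$, then $|h|\le3L$ and the error is at most $3L\gamma$, so (i) and (ii) hold. Otherwise (3) holds, and line 1 does not abort.

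*Step 3: each phase retires half of the queries.* By Markov's inequality, $|J'|\ge\frac34|J|$. Lemma 8, applied to the constant $-\frac14$, gives $\nu(H)\le\frac32|h|+12L\le9\hat N$. By Lemma 9,
$$\frac1{|J|}\sum_{j\in J'}\langle f_j^2,\nu\rangle_H\le\frac{9\hat N}{\Gamma^2}\cdot\frac{KL\gamma^2}{\hat N}\le\frac L{16}.$$
So at least $(\frac34-\frac1{16})|J|$ queries retire, and the phase does not abort.

For a retired query, apply Lemma 8 to $f_j^2$ and use $2f_j^4\le f_j^2/2$. This gives
$$\langle f_j^2,h\rangle_H\le2\langle f_j^2,\nu\rangle_H+6L\le8L.$$
The bound $\langle f_j^2,h\rangle_H\le8L$ remains true when $H$ shrinks later.

*Step 4: accuracy.* For the final $H$,
$$\sum_{u\in H}h(u)\mathbf F[j,u]=\sum_t\mathbf P[j,t]\,\langle\mathbf Q[t,\cdot],h\rangle_H+\Gamma\langle f_j,h\rangle_H.$$
By Lemma 8 and Step 3, the last call to Fit ensures $|\langle f_j,h-\nu\rangle_H|\le19L$.

The matrices $\mathbf P$ are fixed before line 4. So the measurement noise in $y'_j$ is at most $\sqrt{2\Lambda}\cdot2\sqrt{\Lambda K}\gamma/\eta\le\Gamma L$. The total error is at most $20\Gamma L\le2500\Lambda^3\gamma/\eta$, which proves (i).

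*Step 5: coverage.* From a $\gamma$-cheap set, the calls to Pursue remove mass at most $12\Lambda^2|h|/K$. The calls to Fit remove at most $\Lambda^2|h|/K$. The sum is $|h|/8$, which proves (ii). ∎

**Proof of Theorem 2.** We take $C_0$ large enough that there are at most $\Lambda$ values of $\gamma$ and at most $\Lambda$ classes, and that $NB(5/8)^\Lambda<1$.

*Privacy.* In one round, a record in class $s$ belongs to fewer than $2s$ groups. Each charges it at most $320\Lambda^3\eta_0^2/s$. There are at most $\Lambda^2$ rounds and $\Lambda$ stopping tests. So on every transcript, every record in $\mathcal X$ is charged at most
$$641\Lambda^5\eta_0^2\le\epsilon^2/(12\Lambda).$$
All weights are at most $\eta_0\le\epsilon/(8\Lambda)$, and $e^{-\Lambda}\le\delta$. The output is a function of the transcript, so Lemma 6 applies.

*Running time.* There are at most $\Lambda^3B$ calls to Serve, and each performs $O(\Lambda^2N)$ operations. Each Select has at most $T+2m+1$ options, whose scores are computed from tables of polynomial size. Tracking the open items of the data takes $NB$ bits.

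*Probability of a typical run.* Given the past, a Select returns an option more than $L$ below the best with probability at most $(T+2m+1)e^{-\Lambda}$. Each condition on Gaussian noise fails with probability at most $2e^{-\Lambda}$. The number of conditions is at most $(2mTN\Lambda)^{O(1)}$. So for $C_0$ large enough, the run is typical with probability at least $1-\beta$. Assume from now on that it is.

*Termination.* Consider a round with $\gamma\ge6^k\Delta^*$. Using the vectors of Theorem 3, define
$$A_{S,s}=\{u\in\mathcal X_S:\ \|\mathbf v_{S,u}\|^2\le2\gamma^2/s\}.$$
This set is $\gamma\sqrt{2/s}$-cheap for $\mathbf F_S$.

The prices of a record's cells sum to at most $\gamma^2$. So a record $r$ has at most $s/2$ items with $r_S\notin A_{S,s}$. If it is in class $s$, it has at least $s$ open items, and so at least half of them satisfy $r_S\in A_{S,s}$.

Every open item of the data is counted in exactly one group histogram. Summing Lemma 7(ii) over the groups shows that the round closes at least a fraction $\frac12-\frac18=\frac38$ of the open items. After $\Lambda$ such rounds none remain, and the stopping test succeeds.

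Since $\omega\le\Delta^*\le\sqrt m\,\omega$, the sequence of values of $\gamma$ contains one in $[6^k\Delta^*,\,2\cdot6^k\Delta^*]$. Hence the algorithm returns at some $\hat\gamma\le2\cdot6^k\Delta^*$.

*Accuracy.* By Lemma 7(i), a call made at value $\gamma$ has error at most $2500\sqrt2\,\Lambda^3\gamma/\eta_0$, whatever its class. This does not require $\gamma\ge6^k\Delta^*$. For a fixed $S$, there are at most $\Lambda^2$ calls at each value of $\gamma$, and these values sum to at most $2\hat\gamma$.

Each closed item is included in exactly one estimate. When the algorithm returns, at most $2\Lambda/\eta_0$ records have an open item. Each of them contributes at most $2^k\omega\le\hat\gamma$ to a row of $\mathbf F_S$. Thus $\sum_{r\in x}\mathbf F_S[j,r_S]$ is estimated within
$$\big(5000\sqrt2\,\Lambda^5+2\Lambda\big)\hat\gamma/\eta_0\le7100\Lambda^5\hat\gamma/\eta_0.$$

By (2), each query is a sum of at most $2^k$ such terms. Its error is therefore at most the published margin
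$$E=7100\cdot2^k\Lambda^5\hat\gamma/\eta_0=O\!\left(12^k\Lambda^8\Delta^*/\epsilon\right).\qquad∎$$
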